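\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{An Exponential Depth Separation for Generative Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a second hidden layer can reduce the size of a generative ReLU network exponentially. There is an explicit distribution on the unit square that two hidden layers with $N$ neurons generate to within $6\cdot2^{-N/3}$ in Wasserstein distance, while every network with one hidden layer of $N$ neurons incurs an error of at least $N^{-C}$, for an absolute constant $C$. The lower bound holds for arbitrary real weights and for every log-concave source, uniform and Gaussian included, of arbitrary dimension. It follows from a structural result: a one-hidden-layer network that concentrates on separated modes either collapses onto one of them or generates a distribution that overlaps a translate of the set of modes. For histogram targets, the separation persists at constant error in $\chi^2$-divergence.
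\end{abstract}

\section{Introduction}

Generative neural networks model data by pushing a simple source distribution, usually uniform or Gaussian, through a trained map \cite{vae,gan}. The maps used in practice are deep, and the dimension of the source is a design parameter that can be increased at little cost.

Much is now known about what such networks can do. Lee et al.\ \cite{lee} treated distributions arising from compositions of Barron functions. Bailey and Telgarsky \cite{bt} used sawtooth functions to turn low-dimensional uniform noise into high-dimensional uniform noise. Perekrestenko, Eberhard, and B\"olcskei \cite{peb} extended this space-filling idea to all boundedly supported targets and stressed the role of depth in their construction. Rates governed by the intrinsic dimension of the target appear in \cite{ylw,riegler}.

It is less clear whether depth is \emph{necessary}. In function approximation, exponential depth separations are classical \cite{telgarsky,es}, and Safran \cite{safran} recently obtained them for all adjacent depths. The simplest example is $x\mapsto x^2$, which deep networks approximate at an exponential rate and shallow ones only at a polynomial rate \cite{yarotsky,ls,ss}. These results do not carry over to generation, because a generator is free to choose how it parametrizes the target. The lower bounds in \cite{bt}, which are the closest to ours, count affine pieces and therefore need a source of small dimension. With an $N$-dimensional source, a single hidden layer of $N$ neurons already has up to $2^N$ pieces. We shall see that it can use them to generate the space-filling sawtooth distributions, and the saddle surface, with logarithmically many neurons.

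Other known obstructions concern generators with small Lipschitz constant \cite{salmona}, invertible architectures \cite{kmr}, or discriminators \cite{domingo}. The gap between computing and sampling is also familiar from Boolean complexity \cite{viola,lv}, where additive structure has been used to analyze restricted sources of randomness \cite{cl}.

The purpose of this paper is to establish an exponential depth separation for generation with no restriction on the weights or on the dimension of the source. The target consists of $2^n$ equally likely points on a parabola. Two hidden layers with $3n+1$ neurons generate it to any accuracy, whereas one hidden layer needs $2^{\Omega(n)}$ neurons to reach Wasserstein error $2^{-4n-2}$. The proof proceeds in two steps. We first show that the neurons of a shallow network can be ordered into clusters in such a way that each cluster can be measured once the preceding ones are known. This costs only polynomial factors, however the activation hyperplanes accumulate. We then show that the first cluster with a nonnegligible effect moves the output by the same vector at many different source points. On the parabola, a chord determines its endpoints, and the network must hence favor one mode.

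An exponentially small Wasserstein error is unavoidable for such a result in fixed dimension $d$, as $\mathcal O(\eps^{-d})$ neurons in one hidden layer always achieve error $\eps$. In $\chi^2$-divergence we obtain the separation at constant error. We do not settle whether an exponential separation holds at constant Wasserstein error in growing dimension, nor whether the polynomial lower bound holds for the continuous uniform distribution on the parabola. Our absolute constants are large and have not been optimized.

\section{Definitions and notation}

We write $[n_1\!:\!n_2]$ for the integers between $n_1$ and $n_2$, $|\cdot|$ for the Euclidean norm, and $\|T\|_2=(\E|T|^2)^{1/2}$ for a random vector $T$. The distribution of $\Phi(Z)$ is $\Phi\#Z$. Throughout, $B_1,B_2,\dots$ are independent and uniform on $\{0,1\}$, and $C,c>0$ are absolute constants that may change from line to line.

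\begin{definition}
Let $\rho(x)=\max(x,0)$ act component-wise. A ReLU network with $L-1$ hidden layers is a map $\Phi=A_L\circ\rho\circ A_{L-1}\circ\dots\circ\rho\circ A_1$ with affine $A_l\colon\R^{N_{l-1}}\to\R^{N_l}$. Its number of neurons is $N_1+\dots+N_{L-1}$. The network is \emph{shallow} if it has one hidden layer.
\end{definition}

\begin{definition}
The Wasserstein distance $W(\nu,\mu)$ and the total variation distance $\TV(\nu,\mu)$ are the infima of $\E|Y-X|$ and of $\P(Y\ne X)$, respectively, over all couplings of $Y\sim\nu$ and $X\sim\mu$. The $\chi^2$-divergence is $\chi^2(\nu\|\mu)=\int(d\nu/d\mu)^2d\mu-1$, or $\infty$ if $\nu$ has no density with respect to $\mu$.
\end{definition}

\begin{definition}
A \emph{source} is a random vector $Z$, of any finite dimension, that is log-concave, i.e., has a log-concave density on the affine hull of its support. It is \emph{isotropic} if it has mean zero and identity covariance.
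\end{definition}

Gaussian vectors and vectors uniform on a cube are sources, and affine images of sources are sources. Our lower bounds will be expressed through the following quantity.

\begin{definition}\label{def:overlap}
Let $\Delta>0$, and let $\X\subset\R^d$ be a finite set whose points, called modes, are at mutual distance at least $4\Delta$. For $a\in\R^d$, set
\[
\X_a=\{x\in\X:\dist(x+a,\X)\le\Delta\}.
\]
The \emph{overlap} of a distribution $\mu$ on $\X$ is
$\omega(\mu)=\max\big\{\max_{x}\mu(\{x\}),\ \sup_{|a|\ge3\Delta}\mu(\X_a)\big\}$.
\end{definition}

\section{Generation from high-dimensional sources}\label{sec:upper}

This section collects the constructions. They also indicate what a lower bound has to overcome. For $K\ge2$, the two-neuron ramp
\[
\sigma_K(u)=\rho\big(K(u-\tfrac12)+\tfrac12\big)-\rho\big(K(u-\tfrac12)-\tfrac12\big)
\]
takes values in $[0,1]$. Let $V,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Outside an event of probability at most $m/K$, the variables $\sigma_K(U_1),\dots,\sigma_K(U_m)$ lie in $\{0,1\}$, and conditionally on this they are independent uniform bits. Letting $K$ grow, we obtain the following shallow generators.

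\begin{itemize}
\item Let $g$ be the tent map and $g_s$ its $s$-fold composition. The space-filling pair $(V,g_s(V))$ of \cite{bt,peb} is distributed as $\big(\sum_{i<s}2^{-i}B_i+2^{1-s}V,\,g(V)\big)$. It is hence generated to any accuracy by $2s+1$ neurons.
\item The difference $\rho(K(U_i-\frac12)+V)-\rho(K(U_i-\frac12))$ equals $\sigma_K(U_i)V$ unless $|U_i-\frac12|<1/K$. Expanding a uniform variable $U$, independent of $V$, in binary shows that $4m+1$ neurons generate the saddle $(U,V,UV)$ with Wasserstein error at most $2^{1-m}$.
\item Every distribution on $M$ points is generated to any accuracy by a staircase of $M-1$ ramps in $V$, that is, by $2(M-1)$ neurons (cf.\ \cite{ylw}). This yields the bound $\mathcal O(\eps^{-d})$ for targets on $[0,1]^d$ quoted above.
\end{itemize}

We now introduce the hard targets. For $D\subset\N$, let $\mu_D$ be the distribution of
\[
(X,X^2),\qquad X=\sum_{i\in D}2^{-i}B_i .
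\]
A second hidden layer generates $\mu_D$ by the bitwise multiplication of \cite{ls}.

\begin{lemma}\label{lem:deep}
Let $D\subset[1\!:\!n]$ and $K\ge2$. There is a network $\Psi$ with two hidden layers, at most $3n+1$ neurons, and values in $[0,1-2^{-n}]^2$ such that
$\Psi\#(U_1,\dots,U_n)=(1-\beta)\mu_D+\beta\nu'$ for some distribution $\nu'$ and some $\beta\le n/K$.
\end{lemma}
\begin{proof}
The first layer computes $b_i=\sigma_K(U_i)$, $i\in D$. With $x=\sum_{i\in D}2^{-i}b_i$, the output is
\[
\Big(\rho(x),\ \sum_{i\in D}2^{-i}\rho(x+b_i-1)\Big).
\]
If $b_i\in\{0,1\}$, then $\rho(x+b_i-1)=b_ix$. The output thus equals $(x,x^2)$ whenever all $b_i$ are bits.
\end{proof}

The Wasserstein error of $\Psi$ is at most $\sqrt2\,n/K$. Accuracy $\eps$ is therefore attained with weights of $\mathcal O(n+\log(1/\eps))$ bits each.

\section{Log-concave sources}

We shall use the following known facts.

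\begin{enumerate}
\item[(F1)] A real log-concave variable $T$ satisfies $\P(|T|\le s)\le Cs/\|T\|_2$ for all $s>0$ \cite{cw}.
\item[(F2)] If, in addition, $T$ has variance $1$, then its density at $t$ is at most $1$ \cite{lovasz} and at least $c\min\{\P(T\le t),\P(T\ge t)\}$ \cite{bobkov}.
\item[(F3)] The density $f$ of an isotropic source in $\R^k$ satisfies $f\le e^{Ck^2}$ everywhere and $f(z)\ge e^{-Ck}$ for $|z|\le1/9$ \cite[Theorem 5.14]{lovasz}.
\end{enumerate}

In this section, $Z$ is an isotropic source in $\R^k$ with density $f$, and $N\ge k$ exceeds a sufficiently large absolute constant. Log-concavity gives, for $t\in(0,1)$,
\begin{equation}\label{eq:contract}
f\big((1-t)z+tz'\big)\ge f(z)\,\big(f(z')/\sup f\big)^t .
\end{equation}

\begin{lemma}\label{lem:shift}
For all $v\in\R^k$, the distributions of $Z+v$ and $Z$ are at total variation distance at most $CN^2|v|$.
\end{lemma}
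\begin{proof}
We may assume $0<t:=9|v|\le1/2$. By (\ref{eq:contract}) and (F3), for $|z'|\le1/9$ the density of $(1-t)Z+tz'$ is at most $e^{CN^2t}f$. Its distance from $Z$ is hence at most $CN^2t$. Taking $z'=0$ shows that $Z+v$ is this close to $(1-t)Z+v$. Taking $z'=v/t$ shows that $(1-t)Z+v$ is this close to $Z$.
\end{proof}

Let $\ell(z)=\langle w,z\rangle-b$ with $|w|=1$. We call $\ell$ \emph{central} if $\ell(Z)$ takes each sign with probability at least $p:=1/(10N)$. In this case $b^2\le10N$ by Chebyshev's inequality. The next lemma provides a random segment crossing a central hyperplane whose points are typical for $Z$ up to a polynomial factor.

\begin{lemma}\label{lem:section}
Let $\ell$ be central and $h=N^{-6}$. There is a log-concave random vector $Y$ on $\{\ell=0\}$ such that, for every measurable $\psi\ge0$,
\begin{equation}\label{eq:section}
\E\int_{-h}^{h}\psi(Y+sw)\,ds\le N^2\,\E\,\psi(Z).
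\end{equation}
In particular, $\E\,\psi(Y)\le N^8\,\E\,\psi(Z)$ if $\psi$ is constant in the direction $w$.
\end{lemma}
\begin{proof}
By symmetry, assume $b\ge0$. By (F2), $\P(\ell(Z)\ge p/2)\ge p/2$, while $\P(|Z|>7N)\le p/4$. Hence there is a point $z_1$ with
\[
\ell(z_1)\ge p/2,\qquad |z_1|\le7N,\qquad f(z_1)\ge (p/4)(14N)^{-k}\ge e^{-CN^2}.
\]
The point $z_0=\lambda z_1$ with $\ell(z_0)=0$ has $\lambda\ge0$ and $1-\lambda\ge p/(14N)$. By (F3) and log-concavity, $f\ge e^{-CN^2}$ on the ball of radius $(1-\lambda)/9\ge N^{-3}$ around $z_0$.

Let $Y_0$ have density $f/q$ on $\{\ell=0\}$, where $q\ge cp$ is the density of $\ell(Z)$ at $0$. Put $t=N^{-3}$ and $Y=(1-t)Y_0+tz_0$. For $|s|\le h$, apply (\ref{eq:contract}) with $z'=z_0+sw/t$. The density of $Y$ at $y$ is then seen to be at most
\[
(1-t)^{-k}e^{CN^2t}q^{-1}f(y+sw)\le N^2f(y+sw).
\]
Integration against $\psi(y+sw)$ over $y$ and $s$ proves (\ref{eq:section}).
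\end{proof}

\section{Isolating breakpoints}

On the segment of Lemma~\ref{lem:section}, each neuron of a shallow network has one breakpoint, and the breakpoints $T_j$ form a log-concave vector. We would like to find an interval that encloses a fixed set of neurons with good probability. Their joint effect can then be read off from the network at the two endpoints.

The difficulty is that the breakpoints may accumulate at all scales. A pigeonhole argument finds a scale at which all of them fall into well separated clusters, but this scale can be exponentially small in $N$. That is too small for an exponential lower bound. The following lemma stays within a polynomial range of scales. In exchange, the interval may also enclose clusters that were treated earlier, provided that it encloses them entirely and that they are small.

\begin{lemma}\label{lem:peel}
There is an absolute constant $\alpha>0$ with the following property. Let $(T_j)_{j\in I}$ be a log-concave random vector with $|I|\le N$, and let $r_0>0$. Then $I$ has a partition into clusters $\C_1,\dots,\C_m$, with centers $i_q\in\C_q$ and radii $R_q\in[r_0,r_0N^{1/\alpha}]$, such that the following holds for each $q$. If $S$ is uniform on $[R_q,2R_q]$ and independent of $(T_j)$, then, with probability at least $3/4$, there is a set $Q\subset[1\!:\!(q-1)]$ with
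\begin{equation}\label{eq:peel}
\{j:|T_j-T_{i_q}|<S\}=\C_q\cup\bigcup_{q'\in Q}\C_{q'}
\qquad\text{and}\qquad \sum_{q'\in Q}R_{q'}\le\frac{R_q}{2}.
\end{equation}
\end{lemma}

The partition is deterministic, while $Q$ is random. The lemma is proved in the appendix.

\section{Shallow networks generate overlapping distributions}

We can now prove the structural result behind all our lower bounds.

\begin{theorem}\label{thm:structure}
There is an absolute constant $\kappa\ge1$ with the following property. Let $\X$ and $\Delta$ be as in Definition~\ref{def:overlap}, let $Z$ be a source, and let $\Phi$ be a shallow network with at most $N$ neurons, $N\ge2$. Suppose that
\begin{equation}\label{eq:hyp}
\P\big(\dist(\Phi(Z),\X)>N^{-\kappa}\Delta\big)\le N^{-\kappa}.
\end{equation}
Then at least one of the following holds:
\begin{enumerate}
\item[(i)] there is an $x\in\X$ with $\P(|\Phi(Z)-x|\le\Delta)\ge1/2$;
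\item[(ii)] there is an $a$ with $|a|\ge3\Delta$ and $\P(\dist(\Phi(Z),\X_a)\le\Delta)\ge N^{-\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $\Delta=1$. We may assume that $N$ is large, as this only affects $\kappa$. With $\alpha$ from Lemma~\ref{lem:peel}, set
\[
r_0=N^{-24-1/\alpha},\qquad \vartheta=r_0N^{-3},\qquad \delta=(\vartheta N^{-4})^4,
\]
and define $\kappa$ by $\delta=N^{-\kappa}$.

The network sees $Z$ only through $N$ affine functions. Replacing $Z$ by an affine image and absorbing constant neurons in the bias, we may therefore assume that $Z$ is isotropic in $\R^k$ with $1\le k\le N$. (If $\Phi(Z)$ is constant, then (i) holds.) We can then write
\[
\Phi=A+\sum_{j}a_j\,\rho(\ell_j),\qquad \ell_j(z)=\langle w_j,z\rangle-b_j,\quad |w_j|=1,\quad a_j\in\R^d,
\]
with $A$ affine. As $\rho(\ell)=\rho(-\ell)+\ell$, we are free to change the sign of any $\ell_j$. For an affine map $F$, we write $\|F\|=\|F(Z)\|_2$. For a set $\C$ of neurons, let $J(\C)=\sum_{j\in\C}a_j\ell_j$. If $z$ lies on none of the hyperplanes $\{\ell_j=0\}$, then $\Phi$ agrees near $z$ with the affine map
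\[
\Phi_z=A+J(\{j:\ell_j(z)>0\}).
\]
The proof has four steps.

\medskip\noindent\emph{Step 1: Most affine pieces are nearly constant.}
Call $z$ \emph{clean} if it lies on no hyperplane and there is a mode $x(z)$ with $|\Phi(z)-x(z)|\le\delta$ and $\|\Phi_z-x(z)\|\le\vartheta$. We claim that
\begin{equation}\label{eq:clean}
\P(Z\text{ is not clean})\le\vartheta .
\end{equation}
Let $\tau=\sqrt\delta$ and let $e$ be a coordinate vector. By (F2), the segment from $Z$ to $Z+\tau e$ meets a hyperplane with probability at most $2N\tau$. Suppose that it meets none and that $|\partial_e\Phi(Z)|\ge8\tau$. Its image under $\Phi$ is then a segment of length $L\ge8\delta$. This image meets at most $1+L/3$ of the $\delta$-balls around the modes, so at least half of it lies outside these balls.

On the other hand, by (\ref{eq:hyp}) and Lemma~\ref{lem:shift}, for each $s\in[0,\tau]$ the point $\Phi(Z+se)$ lies outside the balls with probability at most $\delta+CN^2\tau$. Averaging over $s$ gives
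\[
\P(|\partial_e\Phi(Z)|\ge8\tau)\le CN^2\tau .
\]
Also, $\P(|Z|>\tau^{-1/2})\le N\tau$. Thus, outside an event of probability $CN^3\tau\le\vartheta$, there is a mode $x$ with $|\Phi(Z)-x|\le\delta$ and
\[
\|\Phi_Z-x\|\le\delta+8\tau\sqrt N\,(1+\tau^{-1/2})\le\vartheta .
\]
This proves (\ref{eq:clean}).

\medskip\noindent\emph{Step 2: Measuring a cluster.}
Join neurons $i$ and $j$ if $\min_\pm\|\ell_i\pm\ell_j\|\le N^{-13}$, and call the connected components \emph{groups}. In each group $I$, choose a representative $\ell_I$ among the $\ell_j$, and choose the signs along a spanning tree so that
\begin{equation}\label{eq:group}
\|\ell_j-\ell_I\|\le N^{-12},\qquad j\in I .
\end{equation}
Fix a group for which $\ell_I$ is central. Let $w$ be the gradient of $\ell_I$ and take $Y$ from Lemma~\ref{lem:section}. For $j\in I$, we have $0\le1-\langle w_j,w\rangle\le N^{-24}$ and
\[
\ell_j(Y+sw)=\langle w_j,w\rangle(s-T_j),\qquad T_j=-\ell_j(Y)/\langle w_j,w\rangle .
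\]
The vector $(T_j)_{j\in I}$ is log-concave. Apply Lemma~\ref{lem:peel} to it, and note that all radii are at most $N^{-24}$. For a cluster $\C_q$ with center $i$, define the two probes
\[
Z^{\pm}=Y+(T_i\pm S)w .
\]
We discard three unlikely events.

First, $\ell_i(Y)=\varphi(Y)$ for the function $\varphi=\ell_i-\langle w_i,w\rangle\ell_I$, which is constant in the direction $w$ and has $\|\varphi\|\le2N^{-12}$. Lemma~\ref{lem:section} gives $\|T_i\|_2\le4N^{-8}$. Hence $|T_i|>h/2$ has probability at most $64N^{-4}$.

Second, since $S$ has density at most $1/r_0$ and $S\le h/2$, (\ref{eq:section}) gives, for every Borel set $E$,
\begin{equation}\label{eq:probe}
\P(Z^\pm\in E,\ |T_i|\le h/2)\le\frac{N^2}{r_0}\,\P(Z\in E).
\end{equation}
By (\ref{eq:clean}), the event that $|T_i|\le h/2$ and some probe is not clean has probability at most $2/N$.

Third, let $j\notin I$. The function $\varphi=\ell_j-\lambda\ell_i$ with $\lambda=\langle w_j,w\rangle/\langle w_i,w\rangle$ is constant in the direction $w$, and $\varphi(Y)=\ell_j(Y+T_iw)$. Thus $\ell_j$ can change sign between the probes only if $|\varphi(Y)|\le2R_q$. From $\big||\lambda|-1\big|\le|w_j-\lambda w_i|\le\|\varphi\|$ we get
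\[
N^{-13}<\min_\pm\|\ell_j\pm\ell_i\|\le\|\varphi\|\,(1+\|\ell_i\|)\le N\|\varphi\|.
\]
By Lemma~\ref{lem:section} and (F1), the probability that some $j\notin I$ changes sign is therefore at most $N\cdot N^8\cdot CR_qN^{14}\le C/N$.

Together with (\ref{eq:peel}), this yields an event $\mathcal G_q$ of probability at least $1/2$ on which $|T_i|\le h/2$, both probes are clean, and
\begin{equation}\label{eq:jump}
\Phi_{Z^+}-\Phi_{Z^-}=J(\C_q)+\sum_{q'\in Q}J(\C_{q'}),
\end{equation}
where $Q\subset[1\!:\!(q-1)]$ and $\sum_{q'\in Q}R_{q'}\le R_q/2$.

\medskip\noindent\emph{Step 3: If (ii) fails, all clusters are negligible.}
Assume from now on that (ii) fails. We show by induction on $q$ that $\|J(\C_q)\|\le R_q$. If this holds for all earlier clusters, then (\ref{eq:jump}) implies that, on $\mathcal G_q$,
\begin{equation}\label{eq:pin}
\big\|J(\C_q)-\big(x(Z^+)-x(Z^-)\big)\big\|\le2\vartheta+R_q/2\le R_q .
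\end{equation}
If $x(Z^+)=x(Z^-)$ for even one outcome in $\mathcal G_q$, the induction step is complete.

Otherwise, let $a$ be the deterministic vector $\E[J(\C_q)(Z)]$. By (\ref{eq:pin}), on $\mathcal G_q$ it lies within distance $1$ of the nonzero difference $x(Z^+)-x(Z^-)$. Hence $|a|\ge3$, and $x(Z^-)\in\X_a$ throughout $\mathcal G_q$. Applying (\ref{eq:probe}) to the set of clean $z$ with $x(z)\in\X_a$ gives
\[
\P\big(\dist(\Phi(Z),\X_a)\le1\big)\ge\frac{r_0}{2N^2}\ge N^{-\kappa}.
\]
This is (ii), a contradiction.

\medskip\noindent\emph{Step 4: Collapse onto one mode.}
By (F2), (\ref{eq:group}), and Chebyshev's inequality, for $j\in I$ the signs of $\ell_j(Z)$ and $\ell_I(Z)$ differ with probability at most
\[
\P(|\ell_I(Z)|\le N^{-3})+\P(|\ell_j(Z)-\ell_I(Z)|\ge N^{-3})\le3N^{-3}.
\]
A representative that is not central takes its less likely sign with probability below $1/(10N)$. Hence, with probability at least $1/2$, the point $Z$ is clean, every neuron has the sign of its representative, and every noncentral representative takes its more likely sign.

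On this event, $\Phi_Z$ is a fixed affine map $A'$ plus a sum of terms $J(\C_q)$ over distinct clusters of central groups. By Step 3, $\|\Phi_Z-A'\|\le N^{-23}$, and so $\|x(Z)-A'\|<1$. As the modes are at distance at least $4$, the mode $x(Z)$ is the same throughout the event. This is (i).
\end{proof}

The theorem turns small overlap into a lower bound on the approximation error.

\begin{corollary}\label{cor:lower}
Let $\mu$ be a distribution on $\X$, and let $N\ge2$ satisfy $\omega(\mu)\le N^{-\kappa}/2$. For every source $Z$ and every shallow network $\Phi$ with at most $N$ neurons,
\[
W(\Phi\#Z,\mu)\ge\tfrac12\Delta N^{-2\kappa}\qquad\text{and}\qquad \TV(\Phi\#Z,\mu)\ge\tfrac12N^{-\kappa}.
\]
\end{corollary}
\begin{proof}
If either bound fails, there is a coupling with $X\sim\mu$ such that $\P(|\Phi(Z)-X|>N^{-\kappa}\Delta)<N^{-\kappa}/2$. For $W$ this follows from Markov's inequality. In particular, (\ref{eq:hyp}) holds. Let $E\subset\X$ be a singleton or a set $\X_a$ with $|a|\ge3\Delta$. If $\Phi(Z)$ is within $\Delta$ of both $E$ and $X$, then $X\in E$. Thus
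\[
\P(\dist(\Phi(Z),E)\le\Delta)<\omega(\mu)+N^{-\kappa}/2\le N^{-\kappa}\le1/2,
\]
which rules out both alternatives in Theorem~\ref{thm:structure}.
\end{proof}

The bounds do not depend on $d$, and they apply whenever few pairs of modes have nearly the same difference. For example, a nonzero vector occurs at most twice as a chord of the regular $M$-gon inscribed in the unit circle, and distinct chord vectors differ by at least $cM^{-2}$. The uniform distribution on this ring hence has overlap at most $2/M$ for some $\Delta\ge cM^{-2}$. A shallow generator needs $M^{c}$ neurons to reach error $M^{-C}$. In contrast, a dyadic square grid of $M$ modes is a linear image of $\log_2M$ bits, and $2\log_2M$ neurons generate it to any accuracy. The overlap condition can thus not be dropped.

\section{Exponential depth separation}

We now combine the constructions with the lower bound. For $D\subset[1\!:\!n]$, the distribution $\mu_D$ is supported on
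\[
\X^{(n)}=\{(t,t^2):2^nt\in[0\!:\!(2^n-1)]\},\qquad\text{for which we take }\Delta=4^{-n}/4 .
\]
Differences of modes lie in $4^{-n}\mathbb Z^2$, so at most one difference is within $\Delta$ of a given $a$. If $|a|\ge3\Delta$, this difference $(t'-t,\,t'^2-t^2)$ is nonzero and determines $t$. Therefore
\begin{equation}\label{eq:sidon}
|\X^{(n)}_a|\le1\ \text{ for }|a|\ge3\Delta,\qquad\text{and}\qquad\omega(\mu_D)=2^{-|D|}.
\end{equation}
The main result of the paper follows.

\begin{theorem}\label{thm:main}
Let $n\ge\kappa+1$, $\mu=\mu_{[1:n]}$, and $0<\eps\le2^{-4n-2}$.
\begin{enumerate}
\item[(a)] A network with two hidden layers and $3n+1$ neurons generates $\mu$ from a uniform source with Wasserstein error at most $\eps$.
\item[(b)] Every shallow network $\Phi$ with $W(\Phi\#Z,\mu)\le\eps$ for some source $Z$ has more than $2^{(n-1)/\kappa}$ neurons.
\item[(c)] A shallow network with fewer than $2^{n+1}$ neurons attains error $\eps$.
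\end{enumerate}
\end{theorem}
\begin{proof}
Statements (a) and (c) were shown in Section~\ref{sec:upper}. If $N\ge2$ and $N^\kappa\le2^{n-1}$, then Corollary~\ref{cor:lower} and (\ref{eq:sidon}) bound the error of shallow networks with at most $N$ neurons below by $4^{-n}N^{-2\kappa}/8\ge2^{-4n-1}$. This proves (b).
\end{proof}

The target in Theorem~\ref{thm:main} changes with $n$. Leaving gaps in the binary expansion yields a single target for which one hidden layer converges at a polynomial rate and two hidden layers at an exponential rate.

\begin{theorem}\label{thm:rates}
Let $D=\bigcup_{j\ge1}[(8^j/2+1)\!:\!8^j]$ and $N\ge4$. There is a network $\Psi$ with two hidden layers and at most $N$ neurons that generates $\mu_D$ from a uniform source with Wasserstein error at most $6\cdot2^{-N/3}$. For every source $Z$ and every shallow network $\Phi$ with at most $N$ neurons,
\[
W(\Phi\#Z,\mu_D)\ge N^{-C}.
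\]
\end{theorem}
\begin{proof}
Write $D_n=D\cap[1\!:\!n]$. As $t\mapsto(t,t^2)$ is $\sqrt5$-Lipschitz on $[0,1]$, we have $W(\mu_D,\mu_{D_n})\le\sqrt5\,2^{-n}$. Lemma~\ref{lem:deep} with $n=\lfloor(N-1)/3\rfloor\ge N/3-1$ and large $K$ gives the upper bound.

For the lower bound, let $n=8^j$ be minimal with $2^{n/2}\ge2N^\kappa$. Then $n\le C\log_2N$ and $|D_n|\ge n/2$. Corollary~\ref{cor:lower} and (\ref{eq:sidon}) give
\[
W(\Phi\#Z,\mu_{D_n})\ge4^{-n}N^{-2\kappa}/8\ge2^{-3n-1}.
\]
The set $D$ contains no integer in $(n,4n]$, so $W(\mu_D,\mu_{D_n})\le\sqrt5\,2^{-4n}\le2^{-3n-2}$. The triangle inequality now yields $W(\Phi\#Z,\mu_D)\ge2^{-3n-2}\ge N^{-C}$.
\end{proof}

\section{Separation at constant error for histogram distributions}

We finally consider histogram distributions in the sense of \cite{peb}, whose densities are positive and constant on the cells of a uniform grid. Let $M=2^n$, and let $\mu^\circ$ be the distribution of $X+M^{-4}V$, where $X\sim\mu_{[1:n]}$ and $V$ is independent and uniform on $[0,1]^2$. Then
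\[
\eta_n=(1-1/M)\,\mu^\circ+(1/M)\,\mathrm{Unif}([0,1]^2)
\]
is a histogram distribution of resolution $M^4$. For this target, small shallow networks fail to achieve even bounded error.

\begin{theorem}
A network $\Psi'$ with two hidden layers and $3n+5$ neurons, driven by a uniform source $U$, satisfies $\chi^2(\Psi'\#U\,\|\,\eta_n)\le C2^{-n}$. If $N\ge2$ and $N^\kappa\le2^{n/4-1}$, then for every source $Z$ and every shallow network $\Phi$ with at most $N$ neurons,
\[
\chi^2(\Phi\#Z\,\|\,\eta_n)>2^{n/2}-1 .
\]
\end{theorem}
\begin{proof}
Take $\Psi$ from Lemma~\ref{lem:deep} with $K=nM^6$, and add $M^{-4}V$ to its output using two further neurons per layer. The generated distribution is $(1-\beta)\mu^\circ+\beta\nu''$, where $\beta\le M^{-6}$ and $\nu''$ is supported in $[0,1]^2$ with density at most $M^8$. The triangle inequality in $L^2(\eta_n)$ gives
\[
(1+\chi^2)^{1/2}\le(1-1/M)^{-1/2}+\beta M^{9/2}\le1+C/M .
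\]

For the lower bound, let $\nu=\Phi\#Z$ and suppose that $1+\chi^2(\nu\|\eta_n)\le\sqrt M$. By the Cauchy--Schwarz inequality, every set $E$ with $\eta_n(E)\le2/M$ then satisfies
\[
\nu(E)\le\sqrt2\,M^{-1/4}<N^{-\kappa}.
\]
The cells carrying $\mu^\circ$ have diameter $\sqrt2M^{-4}\le N^{-\kappa}\Delta$. We may therefore take for $E$ the set of points farther than $N^{-\kappa}\Delta$ from $\X^{(n)}$, which establishes (\ref{eq:hyp}). We may also take for $E$ the $\Delta$-ball around any mode. In view of (\ref{eq:sidon}), this excludes both alternatives in Theorem~\ref{thm:structure}, a contradiction.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem:peel}}

We assign a radius to each index by a stopping rule of Frostman type \cite{mattila} and control the breakpoints by chaining \cite{dudley}. Let $L_0$ be a large absolute constant and $\alpha=L_0^{-2}$. The constants $C$ below do not depend on $L_0$.

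Equip $I$ with the pseudometric $d(i,j)=\|T_i-T_j\|_2$. Let $n(i,r)$ be the number of $j\in I$ with $d(i,j)\le r$, and define the smoothed count and the radius
\[
F_i(r)=\sum_{j\in I}\max\{1,d(i,j)/r\}^{-1/10},\qquad
R(i)=\min\{r\ge r_0:F_i(r)\le(r/r_0)^\alpha\}.
\]
As $F_i$ is continuous and $1\le F_i\le N$, the minimum exists and is at most $r_0N^{1/\alpha}$. Moreover,
\begin{equation}\label{eq:dense}
F_j(r)\ge(r/r_0)^\alpha\qquad\text{for all }0<r<R(j).
\end{equation}

The clusters are chosen greedily. Among the indices not yet assigned, let $i_q$ have the smallest radius, and put $R_q=R(i_q)$. Let $\C_q$ consist of the unassigned indices within distance $2R_q/L_0$ of $i_q$. The radii $R_q$ are nondecreasing. Note that $n(\cdot,\cdot)$ and $F$ always count all of $I$, including assigned indices.

Fix $q$ and write $i=i_q$. Rescale the $T_j$ and $r_0$ so that $R_q=1$, and put $H=r_0^{-\alpha}$. Then $F_i(1)\le H$, and so
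\begin{equation}\label{eq:upper}
n(i,L)\le L^{1/10}H,\qquad L\ge1 .
\end{equation}
Call $j$ \emph{remaining} if it is not in $\C_1\cup\dots\cup\C_{q-1}$. Every remaining $j$ has $R(j)\ge1$.

\medskip\noindent\emph{Step 1: Remaining indices have many close neighbors.}
Let $j$ be remaining with $d(i,j)\le L$, where $L\ge1$. Let $0<s\le1/2$ and $u=s/L$. For every $l\in I$, we have $\max\{1,d(i,l)\}\le2L\max\{1,d(j,l)\}$, which gives $F_j(1)\le(2L)^{1/10}H$. Apply (\ref{eq:dense}) with $r=u^{21}$, and split the sum defining $F_j(r)$ at distance $s$:
\[
u^{21\alpha}H\le F_j(r)\le n(j,s)+(r/s)^{1/10}F_j(1)\le n(j,s)+1.1\,u^2H .
\]
Consequently,
\begin{equation}\label{eq:mass}
n(j,s)\ge(u^{21\alpha}-1.1\,u^2)H\ge\tfrac12u^{1/10}H .
\end{equation}

\noindent\emph{Step 2: A gap around the cluster.}
Take $L=L_0$ and $s=1/L_0$ in the first inequality of (\ref{eq:mass}). By the choice of $\alpha$, for large $L_0$ every remaining $j$ with $d(i,j)\le L_0$, including $i$ itself, satisfies
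\begin{equation}\label{eq:heavy}
n(j,1/L_0)\ge(1-1/L_0)H .
\end{equation}
If such a $j$ had $d(i,j)>2/L_0$, the balls of radius $1/L_0$ around $i$ and $j$ would be disjoint. We would then get
\[
F_i(1)\ge(1-1/L_0)\big(1+(2L_0)^{-1/10}\big)H>H,
\]
which is false. Hence
\begin{equation}\label{eq:gap}
d(i,j)>L_0\qquad\text{for all remaining }j\notin\C_q .
\end{equation}

\noindent\emph{Step 3: The remaining breakpoints.}
Let $E$ be a set of remaining indices within distance $L\ge1$ of $i$, and let $s\le1/2$. A maximal subset of $E$ with pairwise distances exceeding $2s$ is a $2s$-net of $E$. The $s$-balls around its points are disjoint and lie within distance $2L$ of $i$. By (\ref{eq:upper}) and (\ref{eq:mass}), this net has at most
\begin{equation}\label{eq:net}
3L^{1/5}s^{-1/10}
\end{equation}
points.

Let $P_0\subset E$ be any $2s$-net. For $t\ge1$, choose a $2^{1-t}s$-net $P_t$ as above, and link each of its points to a point of $P_{t-1}$ at distance at most $2^{2-t}s$. For large $t$, every point of $E$ is at distance zero from $P_t$. Summing $|T_j-T_{j'}|$ over all links gives
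\begin{equation}\label{eq:chain}
\Big\|\max_{j\in E}\min_{j'\in P_0}|T_j-T_{j'}|\Big\|_2
\le\sum_{t\ge1}|P_t|\,2^{2-t}s\le CL^{1/5}s^{9/10}.
\end{equation}

We first apply this with $E=\C_q$, $P_0=\{i\}$, $L=1$, and $s=1/L_0$. For large $L_0$, the width $\Omega_q=\max_{j\in\C_q}|T_j-T_{i_q}|$ satisfies
\begin{equation}\label{eq:width}
\|\Omega_q\|_2\le R_q/10 .
\end{equation}
The interval $(T_i-S,T_i+S)$ thus contains all breakpoints of $\C_q$, except with probability at most $1/100$.

Next, let $L>L_0$ be a power of two, and let $E$ consist of the remaining $j$ with $L/2<d(i,j)\le L$. Take $s=1/L$ and, by (\ref{eq:net}), a net $P_0$ with at most $3L^{3/10}$ points. If $|T_j-T_i|<2$ for some $j\in E$, then either the maximum in (\ref{eq:chain}) exceeds $1$ or $|T_{j'}-T_i|\le3$ for some $j'\in P_0$. By Markov's inequality and (F1), respectively, each of these has probability at most $CL^{-7/10}$. Summing over $L$ and using (\ref{eq:gap}), we find that the interval contains a remaining breakpoint outside $\C_q$ with probability at most $CL_0^{-7/10}$.

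\medskip\noindent\emph{Step 4: The earlier clusters.}
Statements (\ref{eq:heavy}), (\ref{eq:gap}), and (\ref{eq:width}) hold for every cluster at its own scale. In the present units, each $q'<q$ therefore satisfies $R_{q'}\le1$,
\[
n(i_{q'},R_{q'}/L_0)\ge\tfrac12R_{q'}^{\alpha}H,\qquad\text{and}\qquad
d(i_{q'},i_{q''})>L_0R_{q'}\ \text{ for all }q''>q' .
\]
For $L\in\{1,2,4,\dots\}$, let $Q_L$ be the set of $q'<q$ for which $L$ is the smallest element of this set with $d(i,i_{q'})\le L$. Taking $q''=q$ shows that $R_{q'}\le\min\{1,L/L_0\}$ for $q'\in Q_L$.

Consider the $q'\in Q_L$ with $2^{-t-1}<R_{q'}\le2^{-t}$. The balls of radius $R_{q'}/L_0$ around their centers are disjoint and lie within distance $2L$ of $i$. By (\ref{eq:upper}), there are at most $CL^{1/10}2^{\alpha t}$ of them. Summing over $t$ gives
\begin{equation}\label{eq:radii}
\sum_{q'\in Q_L}R_{q'}\le CL^{1/10}\min\{1,L/L_0\}^{1-\alpha}\le CL^{1/5}L_0^{-1/10}.
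\end{equation}

Let $q'\in Q_L$ and $G=|T_{i_{q'}}-T_i|$. For $y\ge1$, we have $\P(G\le y)\le Cy/L$. This is trivial for $L=1$ and follows from (F1) otherwise. The interval contains some but not all breakpoints of $\C_{q'}$ only if $|G-S|\le\Omega_{q'}$. Given $(T_j)$, this has probability at most $2\Omega_{q'}$, and it is impossible unless $G\le2+\Omega_{q'}$. By (\ref{eq:width}) and the Chebyshev and Cauchy--Schwarz inequalities, $\C_{q'}$ is hence split with probability at most
\[
\P(\Omega_{q'}>\sqrt L)+2\,\E\big[\Omega_{q'}\mathbf 1\{G\le3\sqrt L\}\big]
\le R_{q'}^2/L+CR_{q'}L^{-1/4}\le CR_{q'}L^{-1/4}.
\]
By (\ref{eq:radii}), the probability that any earlier cluster is split is at most
\[
CL_0^{-1/10}\sum_LL^{1/5-1/4}\le CL_0^{-1/10}.
\]

Finally, let $Q$ index the earlier clusters whose breakpoints all lie in the interval. Membership in $Q$ requires $G\le2$, so that
\[
\E\sum_{q'\in Q}R_{q'}\le\sum_L\frac CL\sum_{q'\in Q_L}R_{q'}\le CL_0^{-1/10}.
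\]
By Markov's inequality, the sum over $Q$ exceeds $R_q/2=1/2$ with probability at most $CL_0^{-1/10}$.

Outside the exceptional events of Steps 3 and 4, (\ref{eq:peel}) holds. Their total probability is at most $1/100+CL_0^{-1/10}$, which is below $1/4$ for sufficiently large $L_0$. \hfill$\square$

\end{document}
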